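\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Second-Moment Proof of the Asymptotic Normality of Symmetry Tests around an Unknown Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Milo\v sevi\'c and Obradovi\'c found the limiting null distribution of a U-statistic whose unknown center is replaced by the $\alpha$-trimmed mean. A short, self-contained proof of their theorem is given for all $0\leq\alpha\leq1/2$. The usual uniform approximation in the parameter is replaced by one second-moment bound at the estimator itself. The deepest probabilistic tool is the central limit theorem for i.i.d.\ sums.
\end{abstract}

{\small \textbf{keywords:} U-statistics; estimated center; trimmed mean; leave-out argument}

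\section{Introduction}

A test of symmetry about a known point can be applied to data centered at a location estimate. This usually changes the limiting variance; see \cite{gastwirth} for the sign test.

Milo\v sevi\'c and Obradovi\'c \cite[Theorem 3.3]{MO} determined the new limit for a family of U-statistics and for all trimmed means, from the mean to the median. Their efficiency comparisons rest on this theorem. Its proof combines the Bahadur representation of the trimmed mean, the multivariate central limit theorem for U-statistics, and the theorem of Randles \cite{randles} on estimated parameters.

The difficulty lies in the last ingredient. The kernels are built from indicators, so a Taylor expansion of the kernel, as in \cite{DGO}, is not available. The standard method goes back to Sukhatme \cite{sukhatme}, and a recent instance is \cite{CMO}. It covers a neighborhood of the parameter by small intervals and controls the statistic uniformly on each of them.

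Our aim is to prove the theorem without such uniform control. We truncate the estimator so that a few observations cannot move it far, and then expand the square of the remainder. In a product of two terms, the estimator can be made independent of the observations in those terms at a negligible cost.

Leave-out bounds on second moments are familiar from the study of stable learning rules \cite{RW,BE}. The closest argument known to us is that of Chen, Syrgkanis and Austern \cite[Lemma 2]{CSA}, but its stability condition already fails for the sign test. We return to this in Section 4.

\section{Test statistics}

Let $X_1,\ldots,X_n$ be i.i.d.\ with distribution function $F$ and a density $f$ symmetric about $\mu$. We write $X_{(i)}$ for the order statistics and $F_n$ for the empirical distribution function. Given a kernel $\Phi$ of order $m$, put
\begin{equation*}
U_n(t)=\binom nm^{-1}\sum_{I}\Phi(X_I-t).
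\end{equation*}
Here $I$ runs over the $m$-element subsets of $\{1,\ldots,n\}$, $X_I=(X_i)_{i\in I}$, and $t$ is subtracted from every coordinate. For example, $\sgn x$ gives the sign statistic and $\sgn(x_1+x_2)$ gives the Wilcoxon statistic.

The test statistic is $U_n(\widehat\mu(\alpha))$. The estimator $\widehat\mu(0)$ is the sample mean, $\widehat\mu(1/2)$ is the sample median, and
\begin{equation}\label{trim}
\widehat\mu(\alpha)=\frac1{n(1-2\alpha)}\sum_{k<i\leq l}X_{(i)},\qquad 0<\alpha<1/2,
\end{equation}
where $k=n\alpha+O(1)$ and $l=n(1-\alpha)+O(1)$ are non-random integers. This covers the integral definition in \cite{MO}, however its endpoints are counted.

From now on $\mu=0$. Nothing is lost, since subtracting $\mu$ from the data subtracts $\mu+O(1/n)$ from the estimator. The $O(1/n)$ term is absorbed by the remainder in \eqref{linear} below, which is the only property of the estimator that we use.

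\section{Limiting Distribution}

Let $\bs X=(X_1,\ldots,X_m)$, and define the oscillation of the kernel by
\begin{equation*}
\omega_d(\bs x)=\sup_{|s|\leq d}|\Phi(\bs x-s)-\Phi(\bs x)|.
\end{equation*}
As in \cite{MO}, these suprema are taken to be measurable.

\begin{definition}\label{defU}
The statistic $U_n$ belongs to $\mathcal U$ if $\Phi$ is bounded, measurable and symmetric in its arguments, and
\begin{itemize}
\item $E\Phi(\bs X)=0$;
\item $E\omega_d(\bs X)\leq Cd$ for some constant $C$ and all small $d>0$.
\end{itemize}
\end{definition}

The next definition spells out the regularity that is implicit in the formulas and the proof in \cite{MO} (see Section 4.1).

\begin{definition}\label{defF}
The distribution $F$ belongs to $\mathcal F_\alpha$ if $f$ is absolutely continuous, $f'$ is integrable, and
\begin{itemize}
\item for $\alpha=0$, the variance is finite;
\item for $0<\alpha<1/2$, the equation $F(q)=1-\alpha$ has a unique solution $q$;
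\item for $\alpha=1/2$, $f(0)>0$.
\end{itemize}
\end{definition}

Write $[x]_b=\max(-b,\min(x,b))$ for $x$ truncated at $\pm b$, and put
\begin{gather*}
\varphi(x)=E\Phi(x,X_2,\ldots,X_m),\qquad a=\int_{-\infty}^\infty\varphi(x)f'(x)dx,\\
\psi_0(x)=x,\qquad \psi_\alpha(x)=\frac{[x]_q}{1-2\alpha}\quad(0<\alpha<1/2),\qquad \psi_{1/2}(x)=\frac{\sgn x}{2f(0)}.
\end{gather*}

\begin{theorem}[Milo\v sevi\'c and Obradovi\'c]\label{main}
Let $0\leq\alpha\leq1/2$, $F\in\mathcal F_\alpha$ and $U_n\in\mathcal U$. Then
\begin{equation}\label{limit}
\sqrt n\,U_n(\widehat\mu(\alpha))\overset{d}{\to}\mathcal N(0,\sigma^2(\alpha)),\qquad
\sigma^2(\alpha)=m^2E\big(\varphi(X_1)+a\psi_\alpha(X_1)\big)^2.
\end{equation}
When $\varphi$ is odd, as it is for a test of symmetry, the variance for $0<\alpha<1/2$ equals
\begin{align*}
\sigma^2(\alpha)=m^2\bigg(&\int_{-\infty}^\infty\varphi^2dF+\frac{2a^2}{(1-2\alpha)^2}\Big(\int_0^qx^2dF+\alpha q^2\Big)\\
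&+\frac{4a}{1-2\alpha}\Big(\int_0^qx\varphi\,dF+q\int_q^\infty\varphi\,dF\Big)\bigg),
\end{align*}
and at the endpoints
\begin{align*}
\sigma^2(0)&=m^2\bigg(\int_{-\infty}^\infty\varphi^2dF+2a^2\int_0^\infty x^2dF+4a\int_0^\infty x\varphi\,dF\bigg),\\
\sigma^2(1/2)&=m^2\bigg(\int_{-\infty}^\infty\varphi^2dF+\frac{a^2}{4f^2(0)}+\frac{2a}{f(0)}\int_0^\infty\varphi\,dF\bigg).
\end{align*}
\end{theorem}

\noindent\textbf{Proof.} We may assume $|\Phi|\leq1$.

\medskip
\noindent\emph{Step 1: non-random shifts.} We show that if $\delta\to0$ and $d=o(\delta)$, then
\begin{equation}\label{shift}
\sup_{|t|\leq\delta}|E\Phi(\bs X-t)-mat|=o(\delta),\qquad
\sup_{|t|\leq\delta}E\omega_d(\bs X-t)=o(\delta).
\end{equation}

Let $p(\bs x)=\prod_if(x_i)$ and $\dot p(\bs x)=\sum_jf'(x_j)\prod_{i\neq j}f(x_i)$. Then $p(\bs x+t)-p(\bs x)=\int_0^t\dot p(\bs x+s)ds$. Since translation is continuous in $L^1$, we get, uniformly over measurable $g$ with $|g|\leq2$,
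\begin{equation*}
Eg(\bs X-t)=\int g(\bs x)p(\bs x+t)d\bs x=Eg(\bs X)+t\int g\dot p+o(t).
\end{equation*}
The choice $g=\Phi$ gives the first relation, because $\int\Phi\dot p=ma$. The choice $g=\omega_d$ gives the second, provided that $\int\omega_d\dot p\to0$. Now $\omega_d$ is monotone in $d$ and $E\omega_d(\bs X)\to0$, so $\omega_d\to0$ a.e.\ on $\{p>0\}$. Also $\dot p=0$ a.e.\ on $\{p=0\}$, since every zero of $f$ is a minimum. Dominated convergence therefore applies.

\medskip
\noindent\emph{Step 2: random shifts.} Let $T$ be any statistic of the form
\begin{equation}\label{linear}
T=\frac c{\sqrt n}+\frac1n\sum_{i=1}^n\psi(X_i)+r_n,\qquad r_n=o_P(n^{-1/2}),
\end{equation}
with $c$ constant, $E\psi(X_1)=0$ and $E\psi^2(X_1)<\infty$. We show that
\begin{equation}\label{subst}
U_n(T)=U_n(0)+maT+o_P(n^{-1/2}).
\end{equation}

The finite variance gives $nP\{|\psi(X_1)|>\varepsilon\sqrt n\}\to0$ for every $\varepsilon>0$. Hence there are numbers $b=b_n=o(n^{-1/2})$ that bound $|r_n|$ and all the $|\psi(X_i)|/n$ with probability tending to one. Fix $M>0$, put $\delta=M/\sqrt n$, and define
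\begin{equation*}
\tau=\bigg[\frac c{\sqrt n}+\sum_{i=1}^n\Big[\frac{\psi(X_i)}n\Big]_b+[r_n]_b\bigg]_\delta.
\end{equation*}
Then $P\{\tau\neq T\}\leq P\{\sqrt n|T|>M\}+o(1)$, and $\sqrt nT$ is bounded in probability. So it suffices to prove \eqref{subst} for $\tau$, for each fixed $M$. For every sample, $|\tau|\leq\delta$, and changing $2m$ observations moves $\tau$ by at most $d=(4m+2)b=o(\delta)$.

Put
\begin{equation*}
D_I(t)=\Phi(X_I-t)-\Phi(X_I)-mat,\qquad W_I=\omega_\delta(X_I)+m|a|\delta.
\end{equation*}
For $|t|\leq\delta$ we have $|D_I(t)|\leq W_I$. The variables $W_I$ are uniformly bounded, and $EW_I=O(\delta)$. The mean square of the remainder is
\begin{equation}\label{square}
E\big(U_n(\tau)-U_n(0)-ma\tau\big)^2=\binom nm^{-2}\sum_{I,J}E\big(D_I(\tau)D_J(\tau)\big).
\end{equation}
At most a fraction $m^2/n$ of the pairs $I,J$ intersect, and these contribute $O(\delta/n)=o(1/n)$.

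For disjoint $I$ and $J$, let $\tau_0$ be the value of $\tau$ when the observations indexed by $I\cup J$ are replaced by zeros. Then $X_I$, $X_J$ and $\tau_0$ are independent. Conditioning on $\tau_0$ and using the first part of \eqref{shift}, we get
\begin{equation*}
E\big(D_I(\tau_0)D_J(\tau_0)\big)=o(\delta^2).
\end{equation*}
Since $|\tau-\tau_0|\leq d$,
\begin{equation*}
|D_I(\tau)-D_I(\tau_0)|\leq V_I:=\omega_d(X_I-\tau_0)+m|a|d,
\end{equation*}
and $EV_I=o(\delta)$ by the second part of \eqref{shift}. The same holds for $J$. Moreover, $V_I$ is independent of $W_J$, and $V_J$ is independent of $W_I$. Therefore
\begin{equation}\label{product}
E\big|D_I(\tau)D_J(\tau)-D_I(\tau_0)D_J(\tau_0)\big|\leq EV_I\,EW_J+EW_I\,EV_J=o(\delta^2).
\end{equation}
These bounds do not depend on $I$ and $J$. Thus \eqref{square} is $o(1/n)$, which proves \eqref{subst}.

\medskip
\noindent\emph{Step 3: the estimator.} We show that $\widehat\mu(\alpha)$ has the form \eqref{linear} with $c=0$ and $\psi=\psi_\alpha$. Each $\psi_\alpha$ is odd and square integrable under $F$, and the case $\alpha=0$ is immediate.

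For $0<\alpha<1/2$ we compare the trimmed sum with the Winsorized one, as in \cite{GH}. Let
\begin{equation*}
B(u,v)=nq+\sum_{i\leq v}(X_{(i)}-q)-\sum_{i\leq u}(X_{(i)}+q),
\end{equation*}
and put $K=nF_n(-q)$ and $L=nF_n(q)$. Then $B(K,L)=\sum_i[X_i]_q$, while $B(k,l)=n(1-2\alpha)\widehat\mu(\alpha)+O(1)$ by \eqref{trim}. The order statistics added or removed in passing from $l$ to $L$ lie between $X_{(l)}$ and $q$, and similarly at the lower end. Hence
\begin{equation*}
|B(k,l)-B(K,L)|\leq|L-l|\,|X_{(l)}-q|+|K-k|\,|X_{(k)}+q|.
\end{equation*}
By Chebyshev's inequality, $L-l$ and $K-k$ are $O_P(\sqrt n)$. By the law of large numbers and the uniqueness of $q$, $X_{(l)}\to q$ and $X_{(k)}\to-q$ in probability. So the bound is $o_P(\sqrt n)$, as required.

For $\alpha=1/2$ we use monotonicity, as in \cite{ghosh}. The sign statistic $S_n(t)=n^{-1}\sum_i\sgn(X_i-t)$ belongs to $\mathcal U$, since $f$ is bounded, and its constant $a$ is $-2f(0)$. Fix $\varepsilon>0$ and apply Step 2 to $S_n$ at $T_\pm=S_n(0)/(2f(0))\pm\varepsilon/\sqrt n$. This gives
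\begin{equation*}
\sqrt nS_n(T_\pm)=\mp2f(0)\varepsilon+o_P(1).
\end{equation*}
So, with probability tending to one, $S_n(T_-)>0>S_n(T_+)$, and then the median lies in $[T_-,T_+]$. Since $\varepsilon$ is arbitrary, $\widehat\mu(1/2)=S_n(0)/(2f(0))+o_P(n^{-1/2})$.

\medskip
\noindent\emph{Step 4: the limit.} Following Hoeffding \cite{hoeffding}, put $H_I=\Phi(X_I)-\sum_{i\in I}\varphi(X_i)$. These variables are bounded and have conditional mean zero given any one observation. Hence $E(H_IH_J)=0$ unless $|I\cap J|\geq2$, which happens for a fraction $O(n^{-2})$ of the pairs. The average of the $H_I$, which is $U_n(0)-\frac mn\sum_i\varphi(X_i)$, is therefore $O_P(1/n)$. Together with Steps 2 and 3, this gives
\begin{equation*}
\sqrt n\,U_n(\widehat\mu(\alpha))=\frac m{\sqrt n}\sum_{i=1}^n\big(\varphi(X_i)+a\psi_\alpha(X_i)\big)+o_P(1),
\end{equation*}
and \eqref{limit} follows from the central limit theorem.

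If $\varphi$ is odd, then $\psi_\alpha^2$ and $\varphi\psi_\alpha$ are even, so their integrals against $F$ are twice those over $(0,\infty)$. Expanding the square in \eqref{limit} yields the three formulas. \hfill{$\Box$}

\section{Comparison of the Proofs}

\subsection{Assumptions}

Definition \ref{defU} is \cite[Definition 3.1]{MO} without the requirement that $\sqrt nU_n$ be asymptotically normal. The oscillation bound is imposed only at the true center, and no non-degeneracy is needed. A zero variance in \eqref{limit} means convergence to zero.

The half-line form of the variance, which is the one given in \cite{MO}, relies on $\varphi$ being odd. This is automatic when $E\Phi(\bs X)=0$ holds throughout the null hypothesis. Indeed, let $G$ be any absolutely continuous distribution symmetric about zero. Differentiating the mean of $\Phi$ under $(1-\varepsilon)F+\varepsilon G$ at $\varepsilon=0$ gives $\int\varphi\,dG=0$. Hence $\varphi(x)+\varphi(-x)=0$ a.e.

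In \cite{MO}, $f$ is the null member of a family of densities with integrable second derivatives, and $f,f''\in L^1$ imply $f'\in L^1$. Some such condition is needed. For a uniform distribution, the sign statistic at the median tends to zero after scaling by $\sqrt n$, whereas the formula with $f'=0$ a.e.\ would give variance one.

The conditions for $\alpha=0$ and $\alpha=1/2$ in Definition \ref{defF} say that the terms of the variance are finite. Without uniqueness of $q$, the trimmed mean is not asymptotically normal \cite{stigler}, so the representation used in \cite{MO} fails. We do not need $f$ to be positive on $[-q,q]$.

The proof also covers kernels $\Phi(\bs x;t)$ that are not shifts, under the hypotheses needed to apply \cite{randles}. Suppose that the oscillation bound holds, with one constant, around every $t$ near zero, and that $E\Phi(\bs X;t)$ has a derivative at zero, which we call $ma$. Then the two relations \eqref{shift} hold by assumption, Step 1 is omitted, and Step 2 changes only in notation. In this version no smoothness of $f$ is used, except that the median requires $F'(0)=f(0)>0$. That condition gives \eqref{shift} for the sign kernel directly, since its two expectations are $1-2F(t)$ and $2(F(t+d)-F(t-d))$.

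\subsection{Discussion}

The covering method proves \eqref{subst} simultaneously for all shifts of order $n^{-1/2}$. It needs a variance bound at each point of a grid, a concentration bound for auxiliary U-statistics that dominate the oscillation in each cell, a union bound, and a further limit in the mesh. In return it applies to every $\sqrt n$-consistent estimator. Theorem \ref{main} does not need that generality, because the linear form of the estimator is used anyway to identify the variance.

Step 2 uses the linear form from the start, and the single expectation \eqref{square} replaces the whole covering. The same step also supplies the Bahadur representation of the median. The devices in Steps 3 and 4 are classical, and they are written out so that no result on order statistics or U-statistics has to be quoted.

The difference from \cite{CSA} lies in \eqref{product}. There, for ordinary averages, the cross terms are bounded by the Cauchy--Schwarz inequality. This requires that replacing one observation change the fitted kernel, at a fresh point, by $o(n^{-1/2})$ in $L^2$. For the sign kernel centered at the mean of a normal sample, a jump occurs with probability of order $1/n$, so the change has exact order $n^{-1/2}$. In \eqref{product} the factors are independent, so first moments suffice, and these are what the family $\mathcal U$ controls. In addition, the truncation makes it unnecessary to assume or verify any stability of the original estimator.

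Applied to each kernel of a family, Theorem \ref{main} gives the variance functions of the supremum-type tests in \cite[Theorem 3.5]{MO}. The convergence of the suprema themselves is a separate statement and is not treated here.

\begin{thebibliography}{99}

\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2:499--526, 2002.

\bibitem{CSA} Q. Chen, V. Syrgkanis, and M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825, 2022.

\bibitem{CMO} M. Cupari\'c, B. Milo\v sevi\'c, and M. Obradovi\'c. Asymptotic distribution of certain degenerate V- and U-statistics with estimated parameters. arXiv:2012.11020, 2020.

\bibitem{DGO} A. Desgagn\'e, C. Genest, and F. Ouimet. Asymptotics for non-degenerate multivariate U-statistics with estimated nuisance parameters under the null and local alternative hypotheses. arXiv:2401.11272, 2024.

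\bibitem{gastwirth} J. L. Gastwirth. On the sign test for symmetry. \emph{J. Amer. Statist. Assoc.}, 66(336):821--823, 1971.

\bibitem{ghosh} J. K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.}, 42(6):1957--1961, 1971.

\bibitem{GH} N. V. Gribkova and R. Helmers. Second order approximations for slightly trimmed means. \emph{Theory Probab. Appl.}, 58(3):383--412, 2014.

\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19(3):293--325, 1948.

\bibitem{MO} B. Milo\v sevi\'c and M. Obradovi\'c. Comparison of efficiencies of some symmetry tests around an unknown centre. \emph{Statistics}, 53, 2019. doi:10.1080/02331888.2018.1526938. Numbering follows arXiv:1710.10261.

\bibitem{randles} R. H. Randles. On the asymptotic normality of statistics with estimated parameters. \emph{Ann. Statist.}, 10(2):462--474, 1982.

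\bibitem{RW} W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6(3):506--514, 1978.

\bibitem{stigler} S. M. Stigler. The asymptotic distribution of the trimmed mean. \emph{Ann. Statist.}, 1(3):472--477, 1973.

\bibitem{sukhatme} B. V. Sukhatme. Testing the hypothesis that two populations differ only in location. \emph{Ann. Math. Statist.}, 29(1):60--78, 1958.

\end{thebibliography}

\end{document}
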